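\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\PO}{\mathcal{P}_\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{The Price of Linear Constraints on the Factors\\ in Nonconvex Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
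Chen, Li and Ma showed that all local minima of a matrix completion objective with linearly parameterized factors are accurate, provided that the parameterization satisfies a condition called correlated parametric factorization. We determine what is lost when this condition is removed. Impose $k$ arbitrary linear constraints on the rank-$r$ factors of a rectangular, subspace-constrained or positive semidefinite model. Under their sampling and tuning conditions, with constants depending on $\eta>0$, and for $k$ up to a small multiple of $r^2$, the squared error of every local minimum is at most their noise term plus $(1+\eta)\sqrt{k}\,\sigma_1^2$. Here $\sigma_1$ is the largest singular value of the truth. Noiseless examples, in which the truth obeys the constraints, show that the order and the leading constant are optimal. For $r\ge2$ we also find the least number of constraints that can create a spurious valley for large incoherent matrices. It is $r$, except for $r=3$ and $r=5$, where it is $r-1$. If affine constraints are allowed, one is enough. In the skew-symmetric model $\sqrt k$ becomes $\sqrt{2k}$, and for $r\ge4$ the threshold for linear constraints is $r$, except that it is $5$ for $r=6$.
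\end{abstract}

\section{Introduction}

In matrix completion, an $n_1\times n_2$ matrix $M^\star$ of rank $r$ is estimated from $\PO(M)=\PO(M^\star+N)$. Here $N$ is noise, and $\PO$ keeps the entries in a set $\Omega$ sampled at rate $p$. Stack the two factors of a candidate $XY^\top$ into $Z=[X;Y]\in\R^{(n_1+n_2)\times r}$, with rows $z_i$. The objective of \citet{GLM} and \citet{GJZ} is
\begin{equation}\label{eq:f}
f(Z)=\frac1{2p}\|\PO(XY^\top-M)\|_F^2+\frac18\|X^\top X-Y^\top Y\|_F^2+\lambda G_\alpha(Z),
\end{equation}
where $G_\alpha(Z)=\sum_i(\|z_i\|-\alpha)_+^4$ and $\lambda,\alpha>0$.

\citet{CLM} incorporate prior information by letting $X$ and $Y$ depend linearly on a parameter. Equivalently, $f$ is minimized over a linear subspace $\cL$. Call $W=[U;V]$ a \emph{balanced factorization} if $UV^\top=M^\star$ and $U^\top U=V^\top V$. Their condition of \emph{correlated parametric factorization} (CPF) asks that every $Z\in\cL$ admit a balanced factorization $W\in\cL$ with $Z^\top W\succeq0$. Under CPF, and with enough samples, they prove that every local minimum obeys
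\begin{equation}\label{eq:CLM}
\|XY^\top-M^\star\|_F^2\le C r\psi^2/p^2,
\end{equation}
where $\psi$ measures the sampled noise. They verify CPF for the following subspaces $\cE$, which we call \emph{base models}.
\begin{itemize}
\item The subspace-constrained model has $X=\widetilde U\Theta_A$ and $Y=\widetilde V\Theta_B$, where $\widetilde U,\widetilde V$ have orthonormal columns. Identity matrices give ordinary rectangular completion.
\item The positive semidefinite (PSD) model has $X=Y=\Theta$.
\item The skew-symmetric model has $X=[\Theta_A,-\Theta_B]$ and $Y=[\Theta_B,\Theta_A]$.
\end{itemize}
We put $\tau=1$ in the first two models and $\tau=2$ in the third.

CPF is an exact algebraic condition, and further prior information, such as prescribed zeros or tied entries in a factor, can destroy it. The conclusion can then fail too. For example, let $M^\star=I_2$ be fully observed, take $\alpha$ large, and let
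\[
X=Y=\begin{bmatrix}\theta_1&\theta_2\\ \theta_2&2\theta_1\end{bmatrix}.
\]
Then $\theta=(0,1)$ is an exact solution, while $\theta=(\sqrt{5/17},0)$ is a strict spurious local minimum.

This paper asks how far \eqref{eq:CLM} extends beyond CPF. Every linear parameterization is a subspace $\cL$ of some base model $\cE$, and we measure it only by its codimension $k$ in $\cE$. We obtain two sharp answers.

The first concerns the error. Under sampling and tuning conditions of the same form as those of \citet{CLM}, and for $k\le cr^2$, every local minimum on every such $\cL$ satisfies
\[
\|XY^\top-M^\star\|_F^2\le C r\psi^2/p^2+(1+\eta)\sqrt{\tau k}\,\sigma_1^2 .
\]
The constants depend only on $\eta$. Thus $k$ constraints cost at most about $\sqrt{\tau k}$ singular values. We construct noiseless examples in which this many are lost, although the truth satisfies all the constraints.

The second concerns spurious valleys, that is, local minima from which no non-increasing path leads to a smaller value. Fewer than $r$ linear constraints cannot create one, whatever the data, and $r$ constraints can once $r\ge2\tau$. There are exactly three exceptions, $(\tau,r)=(1,3),(1,5),(2,6)$, where the threshold is $r-1$. Our valleys persist under random sampling when the rank is fixed and the matrix is large and incoherent. \citet{CLM} also ask about affine parameterizations. For $\tau=1$ and $r\ge 2$, we show that a single affine constraint can create such a valley.

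\subsection{Related Work}

The global analysis of \eqref{eq:f} was developed by \citet{GLM}, \citet{GJZ} and \citet{CL}, and the closest work to ours is \citet{CLM}. Later work treats side information \citep{ZN,YM}, near-optimal sample sizes for nonconvex algorithms \citep{CLY}, and sharp landscape conditions under restricted isometry \citep{MZ}. In those settings the factors may be rotated freely, as in our case $k=0$. The same is true of the Burer--Monteiro method, whose constraints act on $ZZ^\top$. There the square root of the number of constraints governs the width needed for a benign landscape \citep{BVB,WW}. Here the constraints act on $Z$ itself, and the width stays equal to $r$.

For constraints on the factors, \citet{LRG} study fully observed factorization with fixed supports. They show that spurious valleys, a notion studied by \citet{VBB}, occur for some supports and are absent for others. \citet{LKB} show that a parameterization preserves local minima for all costs exactly when it is open. We are not aware of an earlier error bound, or valley threshold, in terms of the number of arbitrary constraints.

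Several of our tools are borrowed. The aligned difference $Z-W$ is used as in \citet{GJZ}, and the sampling inequality \eqref{eq:determ} is due to \citet{CL}. Summing the Hessian over columnwise directions, and controlling the resulting cross terms by the gradient, goes back to \citet{BNS}. In our setting the gradient need not vanish and $Z-W$ need not be a feasible direction. We compensate by perturbing the many infinitesimal rotations of $Z$. The count in Lemma~\ref{lem:pairs} is a version, for pairs, of the problem of \citet{MS} on nonnegative sums, and we prove the version we need. Linear sections of the rotation group, which enter Lemma~\ref{lem:orbit}, are studied by other methods in \citet{RSW}.

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral (or Euclidean), Frobenius and nuclear norms, and $\circ$ for the entrywise product. The singular values of $M^\star$ are $\sigma_1\ge\dots\ge\sigma_r>0$, and $\kappa=\sigma_1/\sigma_r$. Its incoherence $\mu$ is the least number such that the rows of its left and right singular vector matrices have squared norms at most $\mu r/n_1$ and $\mu r/n_2$. The smaller and larger of $n_1,n_2$ are $n_{\min}$ and $n_{\max}\ge2$. The symbol $\lesssim$ hides an absolute constant.

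Let $m=r/\tau$. Let $\F=\R$ if $\tau=1$ and $\F=\mathbb C$ if $\tau=2$. We identify $\F^{m\times m}$ with an algebra $\cA\subset\R^{r\times r}$, using
\[
R_1+\sqrt{-1}\,R_2\mapsto\begin{bmatrix}R_1&-R_2\\R_2&R_1\end{bmatrix}
\]
in the complex case. The group $\cG=\cA\cap\mathsf O(r)$ is then the orthogonal or unitary group of $\F^m$. Dimensions are always real dimensions.

\subsection{Organization of the Paper}

Section~\ref{sec:main} gives the assumptions, the upper bounds and the matching examples. Section~\ref{sec:proofs} proves them, and Section~\ref{sec:disc} lists what remains open. Three auxiliary lemmas are proved in the appendix.

\section{Main Results}\label{sec:main}

\subsection{Assumptions}

\begin{assumption}[Base model]\label{a:base}
The matrix $M^\star$ has rank $r$, and the base model $\cE$ contains a balanced factorization of it.
\end{assumption}

This says only that $M^\star$ obeys the subspace constraint, is PSD, or is skew-symmetric, respectively \citep[Sections 2.3--2.5]{CLM}. We let $\psi$ be their noise level for $\cE$. It equals $\|\widetilde U^\top\PO(N)\widetilde V\|$ in the subspace-constrained model and $\|\PO(N)\|$ in the other two.

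\begin{assumption}[Sampling and tuning]\label{a:samp}
Either each entry is observed independently with probability $p$, or $n_1=n_2$, the diagonal is unobserved, and each symmetric pair of off-diagonal entries is observed independently with probability $p$. Moreover,
\[
p\ge C_1\max\Big\{\frac{\mu r\log n_{\max}}{n_{\min}},\frac{\mu^2r^2\kappa^2n_{\max}}{n_{\min}^2}\Big\},\qquad
\frac{\lambda}{\sqrt{n_{\max}/p}},\ \frac{\alpha}{\sqrt{\mu r\sigma_1/n_{\min}}}\in[C_2,10C_2].
\]
\end{assumption}

Apart from the values of $C_1$ and $C_2$, these are the conditions of \citet[Theorem 2.1]{CLM}.

A \emph{second-order point} on $\cL$ is a point where $f|_\cL$ has zero gradient and PSD Hessian. Every local minimum is one. A \emph{valley} is a connected component of a set $\{Z\in\cL:f(Z)<t\}$, and a \emph{bottom} is a minimizer of $f$ over a valley. Every valley has a bottom, since $f$ is coercive. Bottoms are local minima, and strict local minima are bottoms. When $N=0$, a valley is \emph{spurious} if it has a bottom with $XY^\top\ne M^\star$. Finally, $\cL$ is \emph{correct} if it contains a balanced factorization of $M^\star$.

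\subsection{A Meta-Theorem without Correlated Parametric Factorization}

\begin{theorem}\label{thm:main}
For each $\eta\in(0,1)$ there are constants $C_1,C_2,C_3,c>0$, depending only on $\eta$, with the following property. Under Assumptions~\ref{a:base} and~\ref{a:samp}, there is an event of probability at least $1-(n_1+n_2)^{-3}$ on which, for all $N$ and all linear subspaces $\cL\subset\cE$, every second-order point on $\cL$ satisfies
\begin{equation}\label{eq:sharp}
\|XY^\top-M^\star\|_F^2\le \frac{C_3r\psi^2}{p^2}+(1+\eta)\sqrt{\tau k}\,\sigma_1^2\qquad\text{if }k\le cr^2,
\end{equation}
where $k=\dim\cE-\dim\cL$. For every $k$, it satisfies
\begin{equation}\label{eq:all}
\|XY^\top-M^\star\|_F^2\le C_3\Big(\frac{r\psi^2}{p^2}+\min\{\sqrt k,r\}\,\sigma_1^2\Big).
\end{equation}
\end{theorem}

For $k=0$ this is \eqref{eq:CLM} for the base models. The subspace $\cL$ may depend on the data and need not be correct. When $N=0$ and $\kappa$ is bounded, the relative squared error is $O(\sqrt k/r)$, so it tends to zero whenever $k=o(r^2)$.

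\subsection{The Threshold for Spurious Valleys}

Define
\[
k_\star=\begin{cases}r-1&\text{if }(\tau,r)\in\{(1,3),(1,5),(2,6)\},\\ r&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:novalley}
Let $\cL$ be a linear subspace of codimension $k<k_\star$ in a base model $\cE$. For arbitrary $\Omega$, $M$ and tuning parameters, every bottom on $\cL$ is a local minimum of $f$ on $\cE$.
\end{theorem}

Hence, on the event of Theorem~\ref{thm:main}, every such bottom has squared error at most $C_3r\psi^2/p^2$, and there is no spurious valley when $N=0$. The next theorem shows that neither $k_\star$ nor the bound in Theorem~\ref{thm:main} can be improved.

\begin{theorem}\label{thm:valley}
Let Assumption~\ref{a:base} hold with $r\ge2\tau$ and $\kappa=1$, let $N=0$, and let $k\ge k_\star$. There is a correct linear subspace $\cL\subset\cE$ of codimension at most $k$, not depending on $\Omega$, with the following property. Suppose that Assumption~\ref{a:samp} holds with the constants of Theorem~\ref{thm:main}, and that
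\begin{equation}\label{eq:extra}
p\ge C_4\,\mu^2n_{\max}/n_{\min}^2,
\end{equation}
where $C_4$ depends only on $r$ and $\eta$. Then, on the event of Theorem~\ref{thm:main}, there is a valley on $\cL$ all of whose points satisfy
\begin{equation}\label{eq:lower}
\|XY^\top-M^\star\|_F^2\ge\max\Big\{\frac1{20},\ \min\Big\{\sqrt{\tau(k-r)_+},\frac r2\Big\}-4\Big\}\,\sigma_1^2 .
\end{equation}
\end{theorem}

If $r$, $\mu$ and $n_{\max}/n_{\min}$ stay bounded, then \eqref{eq:extra} follows from Assumption~\ref{a:samp} for all large matrices. The bound \eqref{eq:lower} matches \eqref{eq:all} up to a constant factor for all $k\ge2r$. It matches the leading constant of \eqref{eq:sharp} when $k/r\to\infty$ with $k\le cr^2$.

\subsection{Few Constraints and Affine Constraints}

Below $k_\star$ there can still be bad local minima, although they are not bottoms. They show that \eqref{eq:sharp} is sharp for small $k$ too, starting from $k=\tau$.

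\begin{proposition}\label{prop:flat}
Let Assumption~\ref{a:base} hold, and let $k=\tau j^2$ for an integer $1\le j\le m/2$. Suppose that $\sigma_1=\dots=\sigma_{r-\tau j}>\sigma_{r-\tau j+1}=\dots=\sigma_r$. Suppose also that all entries are observed ($p=1$), that $N=0$, and that $\alpha^2\ge\mu r\sigma_1/n_{\min}$. Then some correct linear subspace of codimension $k$ has a local minimum with
\[
\|XY^\top-M^\star\|_F^2=\kappa^{-2}\sqrt{\tau k}\,\sigma_1^2 .
\]
\end{proposition}

Here $\kappa$ may be arbitrarily close to $1$. Our last example shows that Theorem~\ref{thm:novalley} has no affine analogue in the subspace-constrained and PSD models.

\begin{proposition}\label{prop:affine}
Let Assumption~\ref{a:base} hold with $\tau=1$, $r\ge2$ and $\kappa=1$, and let $N=0$. There is a correct affine hyperplane in $\cE$, not depending on $\Omega$, that has a spurious valley under the sampling conditions and on the event of Theorem~\ref{thm:valley}.
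\end{proposition}

\section{Proofs}\label{sec:proofs}

We use two properties of the base models:
\begin{equation}\label{eq:module}
ZT\in\cE\quad\text{and}\quad Z^\top Z'\in\cA\qquad\text{for all }Z,Z'\in\cE,\ T\in\cA .
\end{equation}
They are clear for $\tau=1$. In the skew-symmetric model they hold because $Z$ is the real form of the complex matrix $\Theta_A+\sqrt{-1}\,\Theta_B$. Note also that $f(ZR)=f(Z)$ for $R\in\cG$.

If $W$ is a balanced factorization, then $W^\top W$ has eigenvalues $2\sigma_1,\dots,2\sigma_r$, the rows of $W$ satisfy $\|w_i\|^2\le\mu r\sigma_1/n_{\min}$, and $U,V$ span the column and row spaces of $M^\star$ \citep[Proposition A.5]{CLM}.

\subsection{An Auxiliary Quadratic Form}

Fix a balanced factorization $W=[U;V]\in\cE$. Put $\overline W=[U;-V]$, $E=ZZ^\top-WW^\top$ and $e=\|E\|_F$. Then $\overline W^\top W=0$, and expanding the squares gives
\begin{equation}\label{eq:F0}
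F_0(Z):=\|XY^\top-M^\star\|_F^2+\tfrac14\|X^\top X-Y^\top Y\|_F^2=\tfrac14e^2+\tfrac12\|\overline W^\top Z\|_F^2 .
\end{equation}
The off-diagonal blocks of $E$ also give $\|XY^\top-M^\star\|_F^2\le e^2/2$.

Let $\Upsilon$ and $\overline N$ be the symmetric matrices of order $n_1+n_2$ whose diagonal blocks vanish and whose upper right blocks are $p^{-1}\PO(\mathbf 1\mathbf 1^\top)-\mathbf 1\mathbf 1^\top$ and $p^{-1}\PO(N)$, respectively. In the subspace-constrained model we replace the latter block by $p^{-1}\widetilde U\widetilde U^\top\PO(N)\widetilde V\widetilde V^\top$. Define
\[
\gamma=\|\Upsilon\|,\qquad \zeta=\|\overline N\|=\psi/p,\qquad \delta(P,P')=\ip{\Upsilon\circ P}{P'},\qquad h(x)=(\sqrt x-\alpha)_+^4 .
\]
On $\cE$, the function $2f$ differs by a constant from
\begin{equation}\label{eq:F}
F(Z)=F_0(Z)+\tfrac12\delta(E,E)-\ip{\overline N}{E}+2\lambda\sum_ih(\|z_i\|^2).
\end{equation}
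Write $h_i'=h'(\|z_i\|^2)$ and $h_i''=h''(\|z_i\|^2)$, both of which are nonnegative. Differentiation gives $\nabla F(Z)=\Gamma Z$ and
\begin{equation}\label{eq:hess}
\nabla^2F(Z)[D]\le\ip{\Gamma}{DD^\top}+q(ZD^\top+DZ^\top),
\end{equation}
where
\[
\Gamma=E+\overline W\,\overline W^\top+2\Upsilon\circ E-2\overline N+4\lambda\diag(h_i'),\qquad
q(P)=\|P\|_F^2+\delta(P,P)+2\lambda\sum_ih_i''P_{ii}^2 .
\]
Indeed, \eqref{eq:hess} would be an equality if $\|P\|_F^2$ had coefficient $1/2$ in $q$. All entries of $\Upsilon$ are at least $-1$, so $q$ is a PSD form. It is also invariant under transposition, and hence $q(P+P^\top)\le4q(P)$.

The second-order condition will be used only through the following observation.

\begin{lemma}\label{lem:trace}
Let $Z$ be a second-order point on a subspace $\cL$ of codimension $k$ in $\cE$. Let $x\mapsto D(x)$ be a linear map from $\R^d$ to $\cE$, and let $\omega\ge0$. If a quadratic form $\mathcal H$ on $\R^d$ satisfies $\mathcal H(x)\ge\nabla^2F(Z)[D(x)]$ and $\mathcal H(x)\ge-\omega\|x\|^2$ for all $x$, then $\tr\mathcal H\ge-k\omega$.
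\end{lemma}

\begin{proof}
The form is nonnegative on $\{x:D(x)\in\cL\}$, which has codimension at most $k$. It therefore has at most $k$ negative eigenvalues, and each is at least $-\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first state the three lemmas proved in the appendix. The first specifies the event of the theorem, and the other two hold on that event.

\begin{lemma}\label{lem:event}
Given $\eps\in(0,1/16]$, one can choose $C_1,C_2$, depending only on $\eps$, such that the following holds with probability at least $1-(n_1+n_2)^{-3}$. For every balanced factorization $W$,
\begin{gather}
2\max_i\|w_i\|\le\alpha,\qquad\gamma\le\eps\lambda,\qquad\lambda\alpha^2\le\eps\sigma_r,\label{eq:ev1}\\
|\delta(P,P)|\le\eps\|P\|_F^2\quad\text{for all }P\text{ of the form }WD^\top+D'W^\top.\label{eq:ev2}
\end{gather}
\end{lemma}

Put $\Delta=Z-W$, $Z_t=Z-t\Delta$ and $\beta=3\sigma_1+2\zeta$.

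\begin{lemma}\label{lem:below}
For $t\in[0,1]$ we have $Z_t^\top\Gamma Z_t\succeq-2\beta^2I$. If $\ip{\Gamma Z}{Z}=0$, then $\|Z\|_F^2\le r\beta$ and $e\le2\sqrt r\beta$.
\end{lemma}

Given $Z\in\cE$, property \eqref{eq:module} and a singular value decomposition in $\cA$ let us choose $W$ with $Z^\top W\succeq0$. This $W$ lies in $\cE$, but usually not in $\cL$. Define the symmetric matrices $A=\Delta^\top\Delta$ and $B=Z^\top\Delta$, and put
\[
\Xi=\|B\|_F^2+\ip{A}{Z^\top W}+\|\overline W^\top Z\|_F^2+\lambda G_\alpha(Z),\qquad Q(T)=4q\big(Z(\Delta T)^\top\big).
\]
All four terms of $\Xi$ are nonnegative, and $Q$ is a PSD form on $\cA$.

For $a,b\in[m]$, let $T_{ab}\in\cA$ be the matrix unit of $\F^{m\times m}$. Let $\iota$ range over $\{1\}$ if $\tau=1$, and over $\{1,\sqrt{-1}\}$ if $\tau=2$. The matrices $\iota T_{ab}$ form an orthogonal basis of $\cA$, and each has squared Frobenius norm $\tau$. Let $Z_{[a]}$ consist of column $a$ of $Z$ if $\tau=1$, and of columns $a$ and $m+a$ if $\tau=2$.

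\begin{lemma}\label{lem:est}
Suppose that $Z^\top W\succeq0$ and $\sqrt r\zeta\le\eps e$. Then:
\begin{enumerate}
\item $\|\Delta\|_F^2\le\sqrt{5r}\,e$ and $\|Z\Delta^\top\|_F^2\le\Xi+e\sqrt{5\Xi}$.
\item $\Xi-\ip{\Gamma Z}{\Delta}\lesssim\eps(\Xi+e^2)$.
\item The matrix $S=\Delta^\top\Gamma\Delta+A^2$ satisfies $\|S\|_*\lesssim\Xi+e\sqrt\Xi+\eps e^2$.
\item There are numbers $\rho_a\ge0$ with $\sum_a\rho_a\lesssim\Xi+\eps e^2$ such that, for all $a,b,\iota$,
\[
Q(\iota T_{ab})\lesssim\|\Delta_{[a]}\|_F^2\|Z_{[b]}\|_F^2+\rho_a+\rho_b .
\]
\end{enumerate}
\end{lemma}

Take $\eps$ sufficiently small in terms of $\eta$, and set $c=\eps^8$. Let $Z$ be a second-order point on $\cL$. Since $\cL$ is linear, $Z$ is itself a feasible direction, so
\begin{equation}\label{eq:radial}
\ip{\Gamma Z}{Z}=0 .
\end{equation}
By Lemma~\ref{lem:below} the squared error is at most $2r\beta^2$. This proves \eqref{eq:all} for $k>cr^2$. For $k\le cr^2$, \eqref{eq:all} follows from \eqref{eq:sharp}, which we now prove.

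Since the squared error is at most $e^2/2$, we may take $C_3\ge\eps^{-2}$ and assume that
\begin{equation}\label{eq:large}
\eps e>\sqrt r\zeta\qquad\text{and}\qquad e^2>\sqrt k\,\sigma_1^2 .
\end{equation}
Then $\zeta\le2\eps\beta$, so $\beta\le4\sigma_1$ and $e\le8\sqrt r\sigma_1$.

\paragraph{Step 1: perturbed rotations.} We claim that
\begin{equation}\label{eq:Xi}
\Xi\lesssim\eps e^2 .
\end{equation}
If $k=0$, then $\ip{\Gamma Z}{\Delta}=0$, and the claim follows from Lemma~\ref{lem:est}(2). Suppose that $k\ge1$. Then $r\ge\eps^{-4}$, so $m-1\ge r/4$.

For $a<b$ let $K_{ab}=T_{ab}-T_{ba}$. These matrices are skew-symmetric, and $\sum_{a<b}K_{ab}K_{ab}^\top=(m-1)I$. Consider the directions $D=Z_tK$, where $K=\sum_{a<b}x_{ab}K_{ab}$ and $t\in(0,1]$. The rotation $ZK$ cancels in $ZD^\top+DZ^\top$, so \eqref{eq:hess} gives
\[
\nabla^2F(Z)[Z_tK]\le\mathcal H(x):=\ip{Z_t^\top\Gamma Z_t}{KK^\top}+t^2Q(K).
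\]
By Lemma~\ref{lem:below}, $\mathcal H(x)\ge-2\beta^2\|K\|_F^2\ge-8\beta^2\|x\|^2$. Lemma~\ref{lem:trace} and \eqref{eq:radial} now yield
\[
(m-1)\big(-2t\ip{\Gamma Z}{\Delta}+t^2\tr(\Delta^\top\Gamma\Delta)\big)+t^2\sum_{a<b}Q(K_{ab})\ge-8k\beta^2 .
\]
By Lemmas~\ref{lem:below} and~\ref{lem:est}, we have $\tr(\Delta^\top\Gamma\Delta)\le\|S\|_*\lesssim\Xi+e^2$ and
\[
\sum_{a<b}Q(K_{ab})\le2\sum_{a,b}Q(T_{ab})\lesssim\|\Delta\|_F^2\|Z\|_F^2+m\sum_a\rho_a\lesssim r\big(\sqrt r\sigma_1e+\Xi+e^2\big).
\]
Therefore
\[
\ip{\Gamma Z}{\Delta}\lesssim t\big(\sqrt r\sigma_1e+\Xi+e^2\big)+\frac{k\sigma_1^2}{rt}.
\]
Choose $t=\eps e/(\sqrt r\sigma_1)\le8\eps$. By \eqref{eq:large}, $k\sigma_1^3\le k^{1/4}e^3$. Hence the last term is at most $\eps^{-1}(k/r^2)^{1/4}e^2\le\eps e^2$. So $\ip{\Gamma Z}{\Delta}\lesssim\eps(\Xi+e^2)$, and Lemma~\ref{lem:est}(2) gives \eqref{eq:Xi}.

Substituting \eqref{eq:Xi} into Lemma~\ref{lem:est}, we obtain
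\begin{equation}\label{eq:small}
\|B\|_F^2+\|Z\Delta^\top\|_F^2+\|S\|_*+\sum_a\rho_a\lesssim\sqrt\eps\,e^2 .
\end{equation}

\paragraph{Step 2: counting the missing directions.} Multiplying $Z$, $W$ and $\cL$ by a common element of $\cG$, we may assume that $A=\sum_ad_aT_{aa}$ with $d_1\ge\dots\ge d_m\ge0$. Then $\|\Delta_{[a]}\|_F^2=\tau d_a$ and $\|Z\Delta^\top\|_F^2=\sum_bd_b\|Z_{[b]}\|_F^2$. Put
\[
j=\big\lfloor(1+\eta/2)\sqrt{k/\tau}\big\rfloor+1,
\]
which is at most $m$ because $k\le cr^2$. We claim that
\begin{equation}\label{eq:tail}
\sum_{a\ge j}d_a^2\lesssim\eta^{-1}\sqrt\eps\,e^2 .
\end{equation}
We may assume that $d_j>0$. Define weights
\[
\pi_{ab}=\begin{cases}d_j^2/(jd_a^2)&\text{if }a,b\le j,\\ 1/j&\text{if }a>j\text{ and }a-j<b\le a,\\ 0&\text{otherwise.}\end{cases}
\]
Each row of $\pi$ has $j$ nonzero entries, and each column has at most $2j$. All entries satisfy
\begin{equation}\label{eq:pi}
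\pi_{ab}\le1/j,\qquad\pi_{ab}d_a\le d_b/j,\qquad\pi_{ab}d_a^2\le d_j^2/j .
\end{equation}
Let $T=\sum_{a,b,\iota}x_{ab\iota}\sqrt{\pi_{ab}}\,\iota T_{ab}$, and let $S_+$ be the positive part of $S$. By \eqref{eq:hess},
\[
\nabla^2F(Z)[\Delta T]\le\mathcal H(x):=\mathcal H_+(x)-\|AT\|_F^2,\qquad\mathcal H_+(x):=\ip{S_+}{TT^\top}+Q(T).
\]
The form $\mathcal H_+$ is PSD. By Lemma~\ref{lem:est}(4), \eqref{eq:pi} and \eqref{eq:small},
\[
\tr\mathcal H_+\lesssim\tr S_++\sum_bd_b\|Z_{[b]}\|_F^2+\sum_a\rho_a\lesssim\sqrt\eps\,e^2 .
\]
The form $\|AT\|_F^2=\tau\sum\pi_{ab}d_a^2x_{ab\iota}^2$ has trace $\tau^2(jd_j^2+\sum_{a>j}d_a^2)$, and its largest eigenvalue is $\tau d_j^2/j$. Lemma~\ref{lem:trace} therefore gives
\[
\tau^2\Big[\Big(1-\frac k{\tau j^2}\Big)jd_j^2+\sum_{a>j}d_a^2\Big]\le\tr\mathcal H_+ .
\]
Since $1-k/(\tau j^2)\ge1-(1+\eta/2)^{-2}\ge\eta/2$, this proves \eqref{eq:tail}.

\paragraph{Step 3: conclusion.} We have $A=W^\top W+B-Z^\top W\preceq2\sigma_1I+B$. By Weyl's inequality, the vector of the $\tau(j-1)$ largest eigenvalues of $A$ has norm at most $2\sigma_1\sqrt{\tau(j-1)}+\|B\|_F$. The other eigenvalues are controlled by \eqref{eq:tail}. Since $E=Z\Delta^\top+\Delta Z^\top-\Delta\Delta^\top$, it follows from \eqref{eq:small} that
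\[
e\le\|A\|_F+2\|Z\Delta^\top\|_F\le2\sigma_1\sqrt{\tau(j-1)}+O(\eta^{-1/2}\eps^{1/4})\,e .
\]
By \eqref{eq:F0} and \eqref{eq:Xi}, the squared error is at most $e^2/4+\Xi/2\le(1+O(\eps))e^2/4$. Finally, $\tau(j-1)\le(1+\eta/2)\sqrt{\tau k}$. For small enough $\eps$ these bounds give \eqref{eq:sharp}. \qed

\subsection{Analysis below the Threshold}

\begin{lemma}\label{lem:pairs}
Let $S\in\cA$ be symmetric with $\tr S>0$. Then the form $K\mapsto\ip{S}{KK^\top}$ is positive definite on a subspace of $\{K\in\cA:K^\top=-K\}$ of dimension at least $k_\star-1$.
\end{lemma}

\begin{proof}
After conjugation by an element of $\cG$, we have $S=\sum_as_aT_{aa}$ with $s_1\ge\dots\ge s_m$. In terms of the entries of $K\in\F^{m\times m}$, the form is $\frac\tau2\sum_{a,b}(s_a+s_b)|K_{ab}|^2$. An entry with $a<b$ has $\tau$ real coordinates, and a diagonal entry has $\tau-1$.

Since $\sum_l(s_l+s_{m+1-l})>0$, some $l\le(m+1)/2$ has $s_l+s_{m+1-l}>0$. Then $s_a+s_b>0$ whenever $a\le l$ and $a\le b\le m+1-l$. The number of real coordinates in these entries is
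\begin{align*}
\tfrac12l(2m+1-3l)&=r-1+\tfrac12(l-1)(2m-2-3l)&&\text{if }\tau=1,\\
l(2m+2-3l)&=r-1+(l-1)(2m-1-3l)&&\text{if }\tau=2 .
\end{align*}
Because $m\ge2l-1$, the last term is negative only for $(\tau,m,l)=(1,3,2)$, $(1,5,3)$ and $(2,3,2)$. In each of these cases it equals $-1$.
\end{proof}

Let $\Pi$ be the orthogonal projection of $\cE$ onto the orthogonal complement of $\cL$ in $\cE$.

\begin{lemma}\label{lem:orbit}
If $k<k_\star$ and $Z\in\cE$, then every local minimum of $\phi(R)=\|\Pi(ZR)\|_F^2$ on $\cG$ has value zero.
\end{lemma}

\begin{proof}
Replacing $Z$ by $ZR$, we may assume that the local minimum is at $I$. Suppose that $H=\Pi Z$ is nonzero. Then $S=Z^\top H$ lies in $\cA$ and has trace $\|H\|_F^2>0$. For skew-symmetric $K\in\cA$,
\[
\phi(\exp K)=\phi(I)+2\ip SK+\|\Pi(ZK)\|_F^2-\ip S{KK^\top}+O(\|K\|^3).
\]
The linear term must vanish. Hence $S$ is symmetric, and $\ip H{\Pi(ZK)}=\ip SK=0$. The map $K\mapsto\Pi(ZK)$ therefore has rank at most $k-1<k_\star-1$. By Lemma~\ref{lem:pairs}, its kernel contains some $K$ with $\ip S{KK^\top}>0$. Then $\phi$ decreases along $\exp(tK)$, which is a contradiction.
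\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:novalley}]
Let $Z$ be a bottom of a valley $\mathcal V$, and note that $\mathcal V$ is open in $\cL$. Put
\[
\mathcal F=\{R\in\cG:ZR\in\cL\},\qquad\mathcal F_1=\{R\in\cG:ZR\in\mathcal V\}.
\]
The map $R\mapsto ZR$ sends the compact set $\mathcal F$ continuously into the sublevel set of which $\mathcal V$ is a component. So $\mathcal F_1$ is both open and closed in $\mathcal F$. Hence it has a compact neighborhood $\mathcal O$ in $\cG$ with $\mathcal O\cap\mathcal F=\mathcal F_1$.

Suppose that $Z_n\to Z$ in $\cE$ with $f(Z_n)<f(Z)$. Let $R_n$ minimize $\|\Pi(Z_nR)\|_F$ over $\mathcal O$. Since $I\in\mathcal O$, these minimum values tend to zero. Along a subsequence, $R_n$ therefore converges to some $R\in\mathcal F_1$. For large $n$, $R_n$ is interior to $\mathcal O$, so Lemma~\ref{lem:orbit} gives $Z_nR_n\in\cL$. These points converge to $ZR\in\mathcal V$, and so they eventually lie in $\mathcal V$. But $f(Z_nR_n)=f(Z_n)<f(Z)$, which contradicts the choice of $Z$.
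\end{proof}

\subsection{Construction of the Examples}

By scaling, we assume throughout that $2\sigma_1=1$.

\subsubsection{Proof of Theorem~\ref{thm:valley}}

\paragraph{A small problem.} On $\F^{m\times m}$ consider $\varphi(C)=\frac14\sum_{a,b}|(CC^*-I)_{ab}|^2$. At a real diagonal matrix $C_0=\diag(x_a)$, its gradient is $\diag(g_a)$, where $g_a=x_a^3-x_a$. Its Hessian in the direction $H+K$, with $H^*=H$ and $K^*=-K$, is
\begin{align}
&\tfrac12\sum_{a,b}\big|(x_a+x_b)H_{ab}+(x_b-x_a)K_{ab}\big|^2+\sum_{a,b}(x_a^2-1)|H_{ab}+K_{ab}|^2\notag\\
&\qquad=\sum_{a,b}(x_a^2+x_ax_b+x_b^2-1)|H_{ab}|^2+\sum_{a,b}(x_a^2-x_ax_b+x_b^2-1)|K_{ab}|^2 .\label{eq:phihess}
\end{align}

Split $[m]$ into consecutive blocks $I_1,I_2,I_3$ of sizes $l\ge1$, $l'\ge1$ and $j\ge0$, with $l\le2l'$. Set $x_a=t:=\sqrt3/2$ on $I_1$, $x_a=u$ on $I_2$, and $x_a=0$ on $I_3$. Here $u>1$ solves $l'u^2(u^2-1)=3l/16$, which is equivalent to $\sum_ag_ax_a=0$. Since $u^2(u^2-1)\le3/8<4/9$, we have $u^2<4/3$ and $t/u>3/4$.

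Let $\cC\subset\F^{m\times m}$ be the real subspace defined by the following constraints:
\begin{itemize}
\item[(i)] $\sum_ag_a\operatorname{Re}C_{aa}=0$;
\item[(ii)] $C_{ab}=\overline{C_{ba}}$ for those $a,b\in I_1\cup I_2$ with $x_a^2-x_ax_b+x_b^2\le1$;
\item[(iii)] $C$ vanishes on $I_3\times I_3$, $I_1\times I_3$ and $I_3\times I_1$.
\end{itemize}
Then $C_0\in\cC$, and by (i) it is a critical point of $\varphi$ on $\cC$. In \eqref{eq:phihess}, the coefficients of $|H_{ab}|^2$ for $a,b\in I_1\cup I_2$ are at least $3t^2-1>0$. Both coefficients between $I_2$ and $I_3$ equal $u^2-1>0$. Constraints (ii) and (iii) remove every remaining term with a nonpositive coefficient. Hence $C_0$ is a strict local minimum of $\varphi$ on $\cC$.

\paragraph{The codimension.} Constraint (ii) applies to all pairs in $I_1$ and to no pair in $I_2$. For mixed pairs,
\[
(t+u)(t^2-tu+u^2-1)=(t^3-t)+(u^3-u)=\frac3{16}\Big(\frac l{l'u}-\frac1t\Big).
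\]
So (ii) applies to the mixed pairs exactly when $lt\le l'u$.

If $k\ge r$, take
\[
l=1,\qquad j=\Big(\big\lfloor\min\{\sqrt{(k-r)/\tau},\,m/2\}\big\rfloor-1\Big)_+,\qquad l'=m-1-j .
\]
The mixed pairs are then constrained, and the codimension of $\cC$ is
\[
1+(\tau-1)+\tau l'+\tau(j^2+2j)=r+\tau j(j+1)\le k .
\]
Otherwise $k=r-1$ and $(\tau,r)$ is exceptional. Take $j=0$, with $(l,l')=(2,1)$ if $m=3$ and $(l,l')=(3,2)$ if $m=5$. Since $t/u>3/4$, the mixed pairs are now unconstrained. The codimension is $1+\tau\binom l2+(\tau-1)l$. This equals $2$, $4$ and $5$ in the three exceptional cases, which is $r-1$ each time.

\paragraph{An exact solution.} We show that $\cC$ contains an element of $\cG$.

If $j\ge1$, then $l=1$ and $2j\le m-2$. Take the permutation matrix that swaps $1$ and $2$ and shifts $\{3,\dots,m\}$ cyclically by $j$ places. It has zero diagonal, its first row is the transpose of its first column, and it moves $I_3$ into $I_2$. So it satisfies (i)--(iii).

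If $j=0$, take a reflection $I-2vv^\top$ with $v$ a real unit vector. It satisfies (ii), and (i) becomes $\sum_ag_av_a^2=\frac12\sum_ag_a$. Now $\sum_ag_a=\sum_a(1-x_a/u)g_a=l(1-t/u)g_1$, and $0<l(1-t/u)<1$. Thus $\frac12\sum_ag_a$ lies between $g_1<0$ and $g_m>0$, and a suitable $v$ exists.

\paragraph{Lifting to the base model.} Since $\kappa=1$, a balanced factorization $W\in\cE$ has $W^\top W=I$. By \eqref{eq:module}, each $Z\in\cE$ is uniquely of the form $WC+D$, with $C=W^\top Z\in\cA$, $D\in\cE$ and $W^\top D=0$. Define
\[
\cL=\{Z\in\cE:W^\top Z\in\cC\},\qquad Z^\circ=WC_0 .
\]
This subspace is correct and has the same codimension as $\cC$. The squared error at $Z^\circ$ is
\begin{equation}\label{eq:err0}
\|U(C_0C_0^\top-I)V^\top\|_F^2=\tau\sigma_1^2\sum_a(x_a^2-1)^2\ge(\tau j+1/16)\,\sigma_1^2 .
\end{equation}
Keeping only two diagonal blocks of $E$ in \eqref{eq:F0} gives
\[
F_0(WC+D)\ge\tau\varphi(C)+\tfrac14\|DD^\top\|_F^2\ge\tau\varphi(C)+\|D\|_F^4/(4r),
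\]
with equality throughout when $D=0$.

Let $\mathcal B$ be the set of points of $\cL$ with $\|C-C_0\|_F\le s$ and $\|D\|_F\le s$. For small $s>0$, the squared error on $\mathcal B$ stays within $\sigma_1^2/80$ of its value at $Z^\circ$. Moreover, $F_0\ge F_0(Z^\circ)+\omega$ on the boundary of $\mathcal B$ in $\cL$, for some $\omega>0$. For each $r$ there are only finitely many constructions, so $s$ and $\omega$ can be chosen to depend only on $r$. By \eqref{eq:err0} and the choice of $j$, \eqref{eq:lower} holds on $\mathcal B$.

\paragraph{Sampling.} Apply \eqref{eq:determ} to $E=[Z,W][Z,-W]^\top$, and use $\|z_i\|^4\le4\alpha^2\|z_i\|^2+16(\|z_i\|-\alpha)_+^4$. This gives
\[
\tfrac12|\delta(E,E)|\le\gamma\sum_i(\|z_i\|^4+\|w_i\|^4)\le16\gamma G_\alpha(Z)+4\gamma\alpha^2(\|Z\|_F^2+\|W\|_F^2).
\]
By \eqref{eq:ev1} and Assumption~\ref{a:samp},
\[
\gamma\alpha^2\le\lambda\alpha^2\le10^3C_2^3\,\mu r\sqrt{n_{\max}/p}\,/n_{\min}.
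\]
So the last term of the previous display is at most $\omega/4$ on $\mathcal B$, once $C_4$ is large enough. Also $16\gamma\le2\lambda$, and $G_\alpha(Z^\circ)=0$ because $\|C_0\|\le2$.

It follows from \eqref{eq:F} that $F(Z^\circ)\le F_0(Z^\circ)+\omega/4$, while $F\ge F_0(Z^\circ)+3\omega/4$ on the boundary of $\mathcal B$. The component of $\{Z\in\cL:F(Z)<F_0(Z^\circ)+\omega/2\}$ that contains $Z^\circ$ therefore lies in $\mathcal B$. It is the required valley. \qed

\subsubsection{Proof of Proposition~\ref{prop:flat}}

Choose a balanced factorization $W\in\cE$ with $W^\top W=\Sigma:=\diag(I_{m-j},\kappa^{-1}I_j)\in\cA$. For $Z\in\cE$ put $C=\Sigma^{-1/2}W^\top Z\in\cA$, and split $C$ into blocks over $\F$ in the same way as $\Sigma$. Let $\cL$ be defined by $C_{22}=0$. Its codimension is $\tau j^2$. It contains $WR$ for any permutation matrix $R$ that moves the last $j$ indices off themselves, so it is correct.

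Here $\Upsilon=\overline N=0$. Let $s$ be the smallest singular value of $C_{11}$. With all norms taken in real form, every $Z\in\cL$ satisfies
\begin{align*}
4F(Z)\ge\|CC^\top-\Sigma\|_F^2&\ge2\|C_{21}C_{11}^\top\|_F^2+\|C_{21}C_{21}^\top-\kappa^{-1}I\|_F^2\\
&\ge\tau j\kappa^{-2}+2(s^2-\kappa^{-1})\|C_{21}\|_F^2 .
\end{align*}
At $Z^\circ=W\diag(I_{m-j},0)$ we have $G_\alpha(Z^\circ)=0$ and $4F(Z^\circ)=\tau j\kappa^{-2}$. Near this point, $s^2>\kappa^{-1}$. So $Z^\circ$ is a local minimum. Its squared error is $\tau j\sigma_r^2=\kappa^{-2}\sqrt{\tau k}\,\sigma_1^2$. \qed

\subsubsection{Proof of Proposition~\ref{prop:affine}}

Take $C_0=\diag(t,u,\dots,u)\in\R^{r\times r}$, where $t<1<u$ are close to $1$ and $u^3-u=2(t-t^3)$. Then $(t+u)(t^2-tu+u^2-1)=t-t^3>0$. A real skew-symmetric matrix has $K_{11}=0$, so \eqref{eq:phihess} is positive definite on all of $\R^{r\times r}$. Hence $C_0$ is a strict local minimum of $\varphi$ on the affine hyperplane through $C_0$ orthogonal to the gradient, namely
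\[
\cC=\Big\{C:-C_{11}+2\sum_{a\ge2}C_{aa}=2(r-1)u-t\Big\}.
\]
On the reflections $I-2vv^\top$, the left side equals $2r-7+6v_1^2$ and takes every value in $[2r-7,2r-1]$. The right side tends to $2r-3$ as $t\to1$. So $\cC$ contains a reflection for some $t$ that depends only on $r$.

The lifting and sampling steps in the proof of Theorem~\ref{thm:valley} apply equally to an affine set $\cC$. The error at $WC_0$ is positive, and we choose $s$ so that it stays positive on $\mathcal B$. The resulting valley is spurious. \qed

\section{Discussion}\label{sec:disc}

For a general linear parameterization, correlated parametric factorization can be replaced by a count of constraints. The price in squared error is $\sqrt{\tau k}\,\sigma_1^2$, up to a factor $1+\eta$, for $k\le cr^2$. No better leading constant is possible. At the bottoms of valleys nothing is lost until the codimension reaches $k_\star$.

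Several questions remain. When $k$ is a large fraction of $r^2$, we know the worst error only up to a constant factor. Our noise term is that of the base model, so it does not reflect any variance reduction from the extra constraints. We have not tracked how $C_4$ grows with $r$. Finally, linearity enters Theorem~\ref{thm:main} only through \eqref{eq:radial}, and we do not know whether a bound of order $\sqrt k\,\sigma_1^2$ holds for all correct affine constraints.

\appendix
\section{Proofs of the Auxiliary Lemmas}

\subsection{Preliminaries}

Let $D_1,\dots,D_4$ have rows $d_{1i},\dots,d_{4i}$. Then
\[
\delta(D_1D_2^\top,D_3D_4^\top)=\sum_{i,l}\Upsilon_{il}\ip{d_{1i}\otimes d_{3i}}{d_{2l}\otimes d_{4l}} .
\]
This gives the inequality of \citet{CL}:
\begin{equation}\label{eq:determ}
|\delta(D_1D_2^\top,D_3D_4^\top)|\le\frac\gamma2\sum_i\big(\|d_{1i}\|^2\|d_{3i}\|^2+\|d_{2i}\|^2\|d_{4i}\|^2\big).
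\end{equation}
For $y>0$ we have
\[
h'(y^2)=2(y-\alpha)_+^3/y,\qquad h''(y^2)=(y-\alpha)_+^2(2y+\alpha)/y^3 .
\]
Let $\Delta_i$ denote the rows of $\Delta$. When $\|w_i\|\le\alpha$, we have $(\|z_i\|-\alpha)_+\le\|\Delta_i\|$, and hence
\begin{equation}\label{eq:h}
h_i'\le2\|\Delta_i\|^2,\qquad h_i''\|z_i\|^2\le3\|\Delta_i\|^2,\qquad h_i'\ip{z_i}{\Delta_i}\ge2(\|z_i\|-\alpha)_+^4 .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:event}}

There is an absolute constant $C_v$ such that, if $p\ge C_v(\log n_{\max})/n_{\min}$, then $\gamma\le C_v\sqrt{n_{\max}/p}$ with probability at least $1-(n_1+n_2)^{-5}$ in either sampling model \citep[Lemma A.3]{CLM}. Take $C_2=\max\{2,C_v/\eps\}$. This gives the first two bounds in \eqref{eq:ev1}. Assumption~\ref{a:samp} implies $\lambda\alpha^2\le10^3C_2^3\sigma_r/\sqrt{C_1}$, which gives the third for large $C_1$.

Let $\mathcal T=\{UD^\top+D'V^\top\}\subset\R^{n_1\times n_2}$ be the tangent space at $M^\star$, with orthogonal projector $\mathcal P_{\mathcal T}$. If $P$ is as in \eqref{eq:ev2}, then its upper right block and the transpose of its lower left block lie in $\mathcal T$. So it suffices to show that
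\[
\|p^{-1}\mathcal P_{\mathcal T}\PO\mathcal P_{\mathcal T}-\mathcal P_{\mathcal T}\|\le\eps .
\]
We follow the argument of \citet{Recht}. The projection of a matrix unit onto $\mathcal T$ has squared norm at most $2\mu r/n_{\min}$. Hence $p^{-1}\mathcal P_{\mathcal T}\PO\mathcal P_{\mathcal T}$ is a sum of independent PSD operators, one for each entry or symmetric pair, each of norm at most $4\mu r/(pn_{\min})$. Its mean is $\mathcal P_{\mathcal T}$ in the first sampling model. In the second, the missing diagonal changes the mean by at most $2\mu r/n_{\min}$ in norm, which is below $\eps/2$ for large $C_1$.

By the matrix Bernstein inequality \citep{Tropp}, the sum deviates from its mean by more than $\eps/2$ with probability at most $2n_1n_2\exp(-c'\eps^2pn_{\min}/(\mu r))$, where $c'>0$ is absolute. For large $C_1$ this is at most $(n_1+n_2)^{-5}$. A union bound completes the proof. \qed

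\subsection{Proof of Lemma~\ref{lem:below}}

For vectors $x$ and $y$ we have $|x^\top(\Upsilon\circ yy^\top)x|\le\gamma\|x\circ y\|^2$. Summing over the columns of $Z$ and $W$ gives
\[
2\Upsilon\circ E\succeq-2\gamma\diag(\|z_i\|^2+\alpha^2).
\]
If $\|z_i\|\ge2\alpha$, then $4\lambda h_i'\ge\lambda\|z_i\|^2\ge2\gamma\|z_i\|^2$. Therefore $2\Upsilon\circ E+4\lambda\diag(h_i')\succeq-10\gamma\alpha^2I\succeq-\sigma_1I$. Since $WW^\top\preceq2\sigma_1I$, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma\succeq ZZ^\top-\beta I .
\end{equation}

Let $v$ be a unit vector, and put $x=Z_tv=(1-t)Zv+tWv$ and $y=\|Z^\top x\|$. Then $\|x\|^2\le y+\sqrt{2\sigma_1}\|x\|$, so $\|x\|^2\le2y+2\sigma_1$. By \eqref{eq:Gamma},
\[
x^\top\Gamma x\ge y^2-2\beta y-2\beta\sigma_1\ge-2\beta^2 .
\]

If $\ip{\Gamma Z}Z=0$, then \eqref{eq:Gamma} gives $\|Z^\top Z\|_F^2\le\beta\|Z\|_F^2\le\beta\sqrt r\|Z^\top Z\|_F$. Hence $\|Z^\top Z\|_F\le\sqrt r\beta$ and $\|Z\|_F^2\le r\beta$. Finally, $\|WW^\top\|_F\le2\sqrt r\sigma_1\le\sqrt r\beta$, so $e\le2\sqrt r\beta$. \qed

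\subsection{Proof of Lemma~\ref{lem:est}}

\paragraph{Claim 1.} We begin as in \citet{GJZ}. The matrix $B'=W^\top\Delta$ is symmetric, and
\[
e^2=\|A\|_F^2+2\|W\Delta^\top\|_F^2+2\|B'\|_F^2+4\ip A{B'} .
\]
Also $\|W\Delta^\top\|_F^2+\ip A{B'}=\ip A{Z^\top W}\ge0$. Subtract $3/2$ times this quantity and minimize over $B'$. This gives $e^2\ge\frac7{32}\|A\|_F^2+\frac12\|W\Delta^\top\|_F^2$, and hence
\begin{equation}\label{eq:A}
\|A\|_F^2\le5e^2,\qquad\sigma_r\|\Delta\|_F^2\le e^2 .
\end{equation}
The claim now follows from $\|\Delta\|_F^2=\tr A\le\sqrt r\|A\|_F$ and $\|Z\Delta^\top\|_F^2=\ip A{Z^\top W}+\ip AB$.

\paragraph{Sampling errors.} Put $\Lambda=\lambda\sum_i(\alpha^2+\|\Delta_i\|^2)\|\Delta_i\|^2$. If $\|\Delta_i\|>4\alpha$, then $\|\Delta_i\|\le2(\|z_i\|-\alpha)_+$. So \eqref{eq:ev1} and \eqref{eq:A} give
\begin{equation}\label{eq:Lambda}
\Lambda\le17\lambda\alpha^2\|\Delta\|_F^2+16\lambda G_\alpha(Z)\lesssim\Xi+\eps e^2 .
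\end{equation}
Write $E=E_0+\Delta\Delta^\top$, where $E_0=W\Delta^\top+\Delta W^\top$. By \eqref{eq:A}, $\|E_0\|_F\lesssim e$. By \eqref{eq:ev1}, \eqref{eq:ev2} and \eqref{eq:determ}, every $T\in\R^{r\times r}$ with $\|T\|\le1$ satisfies
\begin{equation}\label{eq:dev}
|\delta(E_0,E_0)|\lesssim\eps e^2,\qquad|\delta(E_0,\Delta T\Delta^\top)|\le\eps\Lambda,\qquad|\delta(\Delta\Delta^\top,\Delta T\Delta^\top)|\le\eps\Lambda .
\end{equation}

\paragraph{Claim 2.} Let $P=Z\Delta^\top+\Delta Z^\top=E_0+2\Delta\Delta^\top$. From $E=P-\Delta\Delta^\top$ we get $\Delta^\top EZ=B^2+AZ^\top W$. Since $\overline W^\top\Delta=\overline W^\top Z$, it follows that
\[
\ip{\Gamma Z}\Delta=\|B\|_F^2+\ip A{Z^\top W}+\|\overline W^\top Z\|_F^2+4\lambda\sum_ih_i'\ip{z_i}{\Delta_i}+\delta(E,P)-\ip{\overline N}P .
\]
By \eqref{eq:h}, the first four terms add up to at least $\Xi$. By \eqref{eq:dev} and \eqref{eq:Lambda}, $|\delta(E,P)|\lesssim\eps(\Xi+e^2)$. The matrix $P$ has rank at most $2r$, so $|\ip{\overline N}P|\le\zeta\sqrt{2r}\|P\|_F\lesssim\eps e^2$.

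\paragraph{Claim 3.} Since $\Delta^\top E\Delta=AB+BA-A^2$, we have
\[
S=(AB+BA)+\Delta^\top\overline W\,\overline W^\top\Delta+2\Delta^\top(\Upsilon\circ E)\Delta-2\Delta^\top\overline N\Delta+4\lambda\Delta^\top\diag(h_i')\Delta .
\]
The nuclear norms of the five terms are at most
\[
2e\sqrt{5\Xi},\qquad\Xi,\qquad4\eps\Lambda,\qquad2\zeta\|\Delta\|_F^2\le5\eps e^2,\qquad8\Lambda,
\]
respectively. The third bound follows from \eqref{eq:dev} by duality, and the fifth from \eqref{eq:h}. Now apply \eqref{eq:Lambda}.

\paragraph{Claim 4.} Let $\Delta_{i,[a]}$ be row $i$ of $\Delta_{[a]}$, and define
\[
\rho_a=\eps\|\Delta_{[a]}\|_F^4+\lambda\sum_i(\alpha^2+\|\Delta_i\|^2)\|\Delta_{i,[a]}\|^2 .
\]
Then $\sum_a\rho_a\le2\eps\|A\|_F^2+\Lambda\lesssim\Xi+\eps e^2$.

We have $Q(\iota T_{ab})=4q(P)$ with $P=Z_{[b]}D^\top$, where $D$ is $\Delta_{[a]}$ times a $\tau\times\tau$ orthogonal matrix. Thus $D$ has the same row norms as $\Delta_{[a]}$. We bound the three terms of $q(P)$. First, $\|P\|_F^2\le\|\Delta_{[a]}\|_F^2\|Z_{[b]}\|_F^2$. Next, \eqref{eq:h} gives $2\lambda\sum_ih_i''P_{ii}^2\le6\rho_a$. Finally,
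\[
\delta(P,P)=\delta(W_{[b]}D^\top,W_{[b]}D^\top)+\delta\big((2W_{[b]}+\Delta_{[b]})D^\top,\Delta_{[b]}D^\top\big).
\]
By \eqref{eq:determ} and \eqref{eq:ev1}, the second term is $\lesssim\rho_a+\rho_b$. By \eqref{eq:ev2}, the first is at most
\[
2\eps\big(\|Z_{[b]}\|_F^2+\|\Delta_{[b]}\|_F^2\big)\|\Delta_{[a]}\|_F^2\le\|\Delta_{[a]}\|_F^2\|Z_{[b]}\|_F^2+\rho_a+\rho_b .
\]
This proves the claim. \qed

\end{document}
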